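# The Binary-Symmetric Parallel-Relay Network by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short counting proof of the theorem of Ong, Johnson, and Kellett that uncoded transmission with forwarding relays attains the asymptotic capacity of the binary-symmetric parallel-relay network. The links are independent, their cross-over probabilities are known, and the end-to-end cross-over probabilities $p_i$ are assumed to satisfy $\sum_i(\frac12-p_i)^2\to\infty$, which is weaker than the original hypothesis. The proof uses no concentration inequality and treats equal and unequal links together. A second count, with the weak law of large numbers, recovers the exact capacity when there is one relay, or when the total capacity of the second hop is at most that of each first-hop link.

## 1 Introduction

This paper revisits the binary-symmetric parallel-relay (BSPR) network of Ong, Johnson, and Kellett [1], in which $K$ relays connect a source to a destination over independent binary-symmetric channels (BSCs).

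We take the main theorem of [1] to be its asymptotic capacity result [1, Theorem 5], which contains [1, Theorem 4]. It says that, given enough sufficiently reliable paths, 1 bit/channel use can be attained with no coding at any node. Our proof rests on one observation: the probability of a noise pattern times the probability of its complement is the same for all patterns. Every pattern that misleads the destination therefore has probability at most the square root of this constant, and it only remains to count those patterns.

In [1], equal paths are handled by Hoeffding's inequality [3]. Unequal paths are reduced to equal ones by choosing a subset of relays and modifying the received signals. That proof is omitted, and a reduction of this kind, by artificial noise, appears in the extended version [2, Corollary 2]. We need none of these steps.

The same decision problem has been studied as voting by independent experts. Chebyshev's inequality gives a short proof for equal voters [4], but not the exponential bound of [1]. Berend and Kontorovich [5] obtain an exponential bound for unequal voters from the Kearns–Saul inequality. The shortest earlier route we know to an exponential bound is the Bhattacharyya argument [6], used for this problem by Kontorovich and Avital [7]; see also [8, 9]. It writes the error probability as a sum of minima, replaces each minimum by a geometric mean, and evaluates the resulting sum coordinate by coordinate. We reach the same bound with no formula for the error probability and no sum to evaluate.

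The gain over that last argument is modest: ours is a shortening of it, not a new method or a new inequality. The pairing of complementary patterns appears in [5, Lemma 2], and the constant product appears in the proof of [7, Theorem 4], in both cases for lower bounds. For equal paths, the count is the familiar estimate for a repetition code.

Table 1 lists what is proved. The main theorem consists of Theorems 1 and 3, which use nothing else in the paper. The other two rows use Lemma 1, which takes the place of the channel coding theorem and the cut-set bound cited in [1]. That lemma specializes Shannon's threshold decoding [10] and Wolfowitz's converse [11] to additive noise, and its decoder is a form of noise guessing [12].

Table 1: Results proved in this paper

| Coding scheme | Condition | Conclusion | Location |
|---|---|---|---|
| Uncoded, forwarding relays | $\sum_i(\frac12-p_i)^2\to\infty$ | Asymptotic capacity of 1 bit/channel use | Theorems 1 and 3 |
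| Coded, forwarding relays | Finite $K$, with $\sum_i(\frac12-p_i)^2$ large enough | Within any prescribed gap of the capacity | Theorem 4 |
| Coded, decoding relays | $K=1$, or condition (11) | Exact capacity, as in [1, Theorem 7] | Theorem 6 |

## 2 Channel Model and Notation

At time $t$, the source sends a bit $U[t]$. Relay $i\in[1,K]$ hears $V_i[t]$ and sends $X_i[t]$, a function of what it has heard before time $t$. The destination hears $Y_1[t],\dots,Y_K[t]$, where

$$V_i[t]=U[t]\oplus Z_i[t],\qquad Y_i[t]=X_i[t]\oplus E_i[t]. \tag{1}$$

The noise bits are independent of each other and of the message. They satisfy $\Pr\{Z_i[t]=1\}=p_{s,i}\le\frac12$ and $\Pr\{E_i[t]=1\}=p_{i,d}\le\frac12$. These probabilities are known, and they may depend on $K$.

A code of length $n$ carries a message $W$, uniform over $M$ values. Its error probability is $P_e=\Pr\{\hat W\ne W\}$, where $\hat W$ is the destination's estimate. A rate $R$ is achievable if there are codes with $n\to\infty$, $M\ge2^{nR}$, and $P_e\to0$. The capacity $C$ is the supremum of such rates.

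Logarithms are to base 2, and $H$ is the binary entropy function. We write

$$c_{s,i}=1-H(p_{s,i}),\qquad c_d=\sum_{i=1}^K\bigl(1-H(p_{i,d})\bigr). \tag{2}$$

## 3 Upper Bounds to Capacity

The first bound is the only one needed for the main theorem.

**Theorem 1.** *Every BSPR network has $C\le1$.*

*Proof.* Let $u(w)\in\{0,1\}^n$ be the source word for message $w$. Let $Q(w|u)$ be the probability that the destination outputs $w$ when the source sends $u$. Then

$$1-P_e=\frac1M\sum_w Q(w|u(w))\le\frac1M\sum_u\sum_w Q(w|u)=\frac{2^n}{M},$$

which tends to zero at any rate above 1. □

The second bound comes from a lemma about a single hop. Its other half is used in Sections 4.2 and 4.3.

**Lemma 1.** *Let $m$ independent BSCs, with cross-over probabilities $r_1,\dots,r_m$, be used $n$ times each. Put $h=\sum_iH(r_i)$ and $c=m-h$, and let $n\to\infty$.*

1. *If $R<c$, then $\lceil2^{nR}\rceil$ independent uniform codewords in $\{0,1\}^{mn}$ can be decoded with error probability tending to zero, on average over the codebook.*
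2. *If $R>c$, then the probability of correct decoding tends to zero, uniformly over all codes with at least $2^{nR}$ messages.*

*Proof.* The output is $Y=x(W)\oplus N$, where $x(W)$ is the codeword and $N$ is the noise pattern. Let $\pi$ be the distribution of $N$, and set

$$\eta=\frac{c-R}{2},\qquad \tau=2^{-n(h+\eta)}. \tag{3}$$

Call a pattern $z$ *heavy* if $\pi(z)>\tau$, and *light* otherwise. The variable $-\log\pi(N)$ is a sum of $n$ independent, identically distributed terms of mean $h$. By the weak law of large numbers, $\Pr\{N\text{ heavy}\}$ tends to 1 if $\eta>0$, and to 0 if $\eta<0$.

For part 1, decode to the message $w$ for which $Y\oplus x(w)$ is heavy, and choose arbitrarily if there is not exactly one. There are at most $1/\tau$ heavy patterns, and $Y\oplus x(w)$ is uniform for each wrong message $w$. Hence the average error probability is at most

$$\Pr\{N\text{ light}\}+\frac{2^{nR}}{2^{mn}\tau}=\Pr\{N\text{ light}\}+2^{-n\eta}\to0.$$

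For part 2, fix a code with decoder $g$. A correctly decoded pair $(w,z)$ of message and noise is determined by its output $y$, because $w=g(y)$ and $z=y\oplus x(w)$. So there are at most $2^{mn}$ such pairs, and each one with $z$ light has probability at most $2^{-nR}\tau$. The probability of correct decoding is thus at most

$$\Pr\{N\text{ heavy}\}+2^{mn}2^{-nR}\tau=\Pr\{N\text{ heavy}\}+2^{n\eta}\to0.\qquad\square$$

**Theorem 2.** *Every BSPR network has $C\le c_d$. If $K=1$, then also $C\le c_{s,1}$.*

*Proof.* Condition on all the first-hop noise. The source and the relays then form one encoder for the $K$ second-hop BSCs, whose noise is unaffected by the conditioning. Apply part 2 of Lemma 1 and average over the first-hop noise. This gives $C\le c_d$.

For $K=1$, condition on the second-hop noise instead. The relay and the destination then form one decoder for the first-hop BSC, and the same argument gives $C\le c_{s,1}$. □

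## 4 Lower Bounds to Capacity

### 4.1 Uncoded Transmission with Forwarding Relays

A *forwarding relay* sends $X_i[t+1]=V_i[t]$. If all relays forward, a source bit $U$ arrives one time step later as

$$Y_i=U\oplus N_i,\qquad i\in[1,K], \tag{4}$$

where the bits $N_i=Z_i\oplus E_i$ are independent. Write $p_i=\Pr\{N_i=1\}$ and $q_i=1-p_i$. Since $1-2p_i=(1-2p_{s,i})(1-2p_{i,d})$, we have $p_i\le\frac12$.

Let $\pi$ be the distribution of $N=(N_1,\dots,N_K)$, and let $z'$ denote the bitwise complement of $z\in\{0,1\}^K$. In each pair $\{z,z'\}$, call the more probable pattern *preferred*, settling ties once and for all. The destination outputs 0 if $(Y_1,\dots,Y_K)$ is preferred, and 1 otherwise.

We now state the main theorem.

**Theorem 3.** *In a BSPR network with uncoded transmission and forwarding relays, this rule decodes each bit with error probability*

$$P_b\le\frac12\prod_{i=1}^K2\sqrt{p_iq_i}\le\frac12\exp\left[-2\sum_{i=1}^K\left(\tfrac12-p_i\right)^2\right]. \tag{5}$$

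*Suppose further that*

$$\sum_{i=1}^K\left(\tfrac12-p_i\right)^2\to\infty\quad\text{as}\quad K\to\infty. \tag{6}$$

*Then the scheme attains the asymptotic capacity of 1 bit/channel use. That is, $P_b\to0$, and for any $R<1$ and $\epsilon>0$, a message can be sent at rate at least $R$ with $P_e<\epsilon$ for all sufficiently large $K$.*

*Proof.* The destination sees $N$ if $U=0$ and $N'$ if $U=1$. In both cases it errs exactly when $N$ is one of the $2^{K-1}$ patterns that are not preferred. Each such pattern $z$ satisfies

$$\pi(z)^2\le\pi(z)\,\pi(z')=\prod_{i=1}^Kp_iq_i, \tag{7}$$

because coordinate $i$ contributes $p_i$ to one factor and $q_i$ to the other. Hence $P_b\le2^{K-1}\prod_i\sqrt{p_iq_i}$. Since $4p_iq_i=1-4(\frac12-p_i)^2\le\exp[-4(\frac12-p_i)^2]$, this proves (5).

Finally, $k$ bits take $k+1$ channel uses and have $P_e\le kP_b$. Fix $k$ with $k/(k+1)\ge R$, and let $K\to\infty$. □

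**Special case: $p_i=p<\frac12$ for all $i$**

Here (5) gives $P_b\le\frac12\exp[-2K(\frac12-p)^2]$. This is the bound of [1, Eq. (12)] with an extra factor of $\frac12$, and it yields [1, Theorem 4].

**General case: the hypothesis of [1, Theorem 5]**

That theorem assumes that there are sets $\mathcal M\subseteq[1,K]$ for which $|\mathcal M|(\frac12-\max_{i\in\mathcal M}p_i)^2\to\infty$. This implies (6), since

$$\sum_{i=1}^K\left(\tfrac12-p_i\right)^2\ge|\mathcal M|\left(\tfrac12-\max_{i\in\mathcal M}p_i\right)^2. \tag{8}$$

So Theorems 1 and 3 contain [1, Theorem 5] in full.

**Remark 1.** *Condition (6) is strictly weaker than that hypothesis. If $\frac12-p_i=1/(4\sqrt i)$, the LHS of (8) diverges. The RHS never exceeds $1/16$, because every nonempty $\mathcal M$ contains an index that is at least $|\mathcal M|$.*

### 4.2 Coded Transmission with Forwarding Relays

Adding a code at the source gives a statement for each fixed $K$.

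**Theorem 4.** *Let $b$ be the rightmost expression in (5). Coded transmission with forwarding relays achieves every rate below $1-H(b)$, and*

$$1-H(b)\le C\le1. \tag{9}$$

*In particular, under (6) and for any $\zeta>0$, the scheme comes within $\zeta$ of the capacity for all sufficiently large finite $K$.*

*Proof.* Apply the rule of Section 4.1 to each transmitted bit. Whether it errs depends only on that bit's noise pattern, and these patterns are independent over time. The network thus becomes a BSC with cross-over probability $P_b\le b\le\frac12$. Part 1 of Lemma 1 gives every rate below $1-H(P_b)$, which is at least $1-H(b)$. The single extra channel use costs no rate in the limit. Theorem 1 gives the upper bound, and $H(b)\to0$ under (6). □

**Remark 2.** *Deciding each bit separately can lose rate, so $1-H(b)$ is only a lower bound on the forwarding rate of [1, Theorem 3]. It shows, without numerical computation, that finitely many relays suffice for any positive gap.*

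### 4.3 Coded Transmission with Decoding Relays

We next let each relay decode the message and send its own part of a second codeword.

**Theorem 5.** *In every BSPR network, decoding relays achieve all rates*

$$R<\min\{c_{s,1},\dots,c_{s,K},\,c_d\}. \tag{10}$$

*Proof.* For each of $\lceil2^{nR}\rceil$ messages $w$, draw independent uniform words $u(w)$ and $x_1(w),\dots,x_K(w)$ in $\{0,1\}^n$, and write $x(w)=(x_1(w),\dots,x_K(w))$. The source sends $u(W)$. Relay $i$ forms an estimate $\hat W_i$ by Lemma 1 with $m=1$, and sends $x_i(\hat W_i)$ in the next block. The destination decodes by Lemma 1 with $m=K$.

An error requires that some $\hat W_i\ne W$, or that the destination's decoder fails on $x(W)\oplus E$, where $E$ is the second-hop noise. By part 1 of Lemma 1, each of these $K+1$ events has vanishing probability on average over the codebooks. Some choice of codebooks therefore has error probability $e_n\to0$.

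Now send $B$ messages in $B+1$ blocks, with the relays one block behind the source. The rate is at least $RB/(B+1)$, and $P_e\le Be_n$. Let $n\to\infty$ with $B$ fixed. Since $B$ is arbitrary and (10) is strict, the theorem follows. □

Discarding the relays outside a chosen subset gives [1, Theorem 6]. We also obtain the exact capacity result [1, Theorem 7], written here with the BSC capacities evaluated.

**Theorem 6.** *Decoding relays achieve the capacity of the BSPR network in the following two cases.*

1. *If $K=1$, then $C=\min\{c_{s,1},c_d\}$.*
2. *If $K>1$ and*

$$c_d\le c_{s,i}\quad\text{for all } i\in[1,K], \tag{11}$$

*then $C=c_d$.*

*Proof.* In both cases, the RHS of (10) equals the upper bound of Theorem 2. □

## 5 Reflection

For uncoded transmission, the whole argument is inequality (7) and a count of complementary pairs. The identity in (7) holds for arbitrary cross-over probabilities, so there is no need to select relays or to equalize their noise.

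For coded transmission, the single threshold (3) serves both the decoder and the converse. The only limit theorem needed is the weak law of large numbers.

We have not revisited the exact forwarding rate, the general first-hop cut-set bound, or the hybrid scheme of [1]. None of them is needed for the results in Table 1.
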